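\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\begin{document}
\title{On the Concavity of Entropy and Entropy Power on Hyperbolic Space and on Manifolds with Maximal Cheeger Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that isoperimetry can replace nonnegative curvature in the concavity theorems for entropy along heat flow. Consider a complete weighted manifold of bounded geometry whose $m$-dimensional Bakry--\'Emery Ricci curvature is at least $-(m-1)$, where $m\ge2$, and whose Cheeger constant takes its largest possible value $m-1$. Along every bounded heat flow of finite entropy, R\'enyi entropy is concave for orders in $[1,2]$ and Tsallis entropy is concave for orders in $[1,3]$. In particular, Fisher information is nonincreasing. For $m\ge3$, and on the hyperbolic plane with $m=2$, we also obtain Costa's inequality: $\exp(\frac2m(h-(m-1)^2t))$ is concave in $t$, where $h$ is Shannon entropy. No symmetry of the initial data is needed. On hyperbolic space both constants are optimal, and the two intervals are exact among orders at least one. Finally, we construct arbitrarily well pinched negatively curved metrics, with maximal bottom of the spectrum, for which R\'enyi concavity fails at every order $\alpha\ge1$ except $\alpha=2$.
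\end{abstract}

\section{Introduction}

Under Gaussian smoothing, Fisher information decreases and entropy power is concave \cite{costa,villani}. On a manifold these facts are usually deduced from Bochner's formula, by discarding a nonnegative Ricci term. Wu and Yu \cite{wuyu} recently extended this theory to R\'enyi orders in $[1,2]$ and Tsallis orders in $[1,3]$, and they pointed out that order two needs no curvature assumption. This suggests a question: which of the other orders remain concave on hyperbolic space, where the Ricci term has the wrong sign at every point? We prove that all of them do, and we identify a geometric condition that explains why.

\subsection{Setting and functionals}

Let $(M,g)$ be a complete connected $n$-dimensional Riemannian manifold and let $\phi\in C^\infty(M)$. Put $d\mu=e^{-\phi}d\mathrm{vol}$ and $L=\Delta-\nabla\phi\cdot\nabla$. For $m\ge n$ write
\[
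Ric_{m,n}(L)=Ric+\nabla^2\phi-\frac{\nabla\phi\otimes\nabla\phi}{m-n},
\]
where $m=n$ is allowed only for constant $\phi$. Bochner's formula reads \cite{bgl}
\begin{equation}\label{bochner}
\Gamma_2(f):=\tfrac12L|\nabla f|^2-\langle\nabla f,\nabla Lf\rangle
=|\nabla^2f|^2+(Ric+\nabla^2\phi)(\nabla f,\nabla f).
\end{equation}
By \emph{bounded geometry} we mean that $\nabla^jRiem$ and $\nabla^{j+1}\phi$ are bounded for each $j\ge0$. This assumption serves only to justify differentiations and integrations by parts.

Let $p_t$ be the kernel of $P_t=e^{tL}$. A \emph{heat flow} is a family $u_t=\int p_t(\cdot,y)\,d\nu(y)$, where $\nu$ is a probability measure, such that $u_t$ is bounded for each $t>0$. On the hyperbolic space $\HH^n$ of curvature $-1$, every $\nu$ qualifies. For $\alpha>1$ the R\'enyi and Tsallis entropies are
\[
h_\alpha(u)=\frac{\log\int u^\alpha d\mu}{1-\alpha},\qquad
S_\alpha(u)=\frac{\int u^\alpha d\mu-1}{1-\alpha},
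\]
and $h_1=S_1=h=-\int u\log u\,d\mu$. Whenever $\alpha=1$, we assume that $h(u_t)$ is finite for one, and hence every, $t>0$.

The Cheeger constant and the bottom of the spectrum are
\[
\Ch=\inf_F\frac{\int|\nabla F|\,d\mu}{\int|F|\,d\mu},\qquad
\lambda_0=\inf_F\frac{\int|\nabla F|^2d\mu}{\int F^2d\mu},
\]
where $F\ne0$ is Lipschitz with compact support. Our hypothesis is that, for some $\kappa\ge0$ and some finite $m\ge\max\{n,2\}$,
\begin{equation}\label{H}
Ric_{m,n}(L)\ge-(m-1)\kappa^2\qquad\text{and}\qquad \Ch\ge(m-1)\kappa .
\end{equation}
By volume comparison, the first inequality forces $\Ch\le(m-1)\kappa$. The second therefore says that $\Ch$ is maximal.

For $\kappa=0$, condition \eqref{H} is just $Ric_{m,n}(L)\ge0$. For $\kappa=1$ and $m=n$, it holds on $\HH^n$, because the distance $r$ from a point satisfies $\Delta r\ge n-1$. By a theorem of Hijazi, Montiel, and Raulot \cite{hmr}, it also holds on every smoothly conformally compact manifold with $Ric=-(n-1)g$ whose conformal infinity has nonnegative Yamabe invariant.

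\subsection{Related literature}

Ni \cite{ni} studied entropy along heat flow under nonnegative Ricci curvature. Li and Li \cite{lili} carried Costa's theorem over to manifolds. Under $Ric_{m,n}(L)\ge-K$, their inequality for $\mathcal N=e^{2h/m}$ is $\mathcal N''\le2K\mathcal N'$, which gives concavity when $K=0$. For other orders, Sun \cite{sun} proved that Tsallis entropy is concave on $\mathbb R^n$ for $1\le\alpha\le3$ and that the endpoint $3$ is sharp. Wu and Yu \cite{wuyu} extended this concavity to nonnegative Bakry--\'Emery curvature. They also treated $h_\alpha$ and $e^{\beta h_\alpha/m}$ for $1\le\alpha\le2$ and $0<\beta\le2(2-\alpha)$.

Less is known in negative curvature. Qian \cite{qian} proved that the entropy of the heat kernel of $\HH^3$ is concave. His proof uses the pointwise inequality $\Gamma_2(f)\ge0$, which holds for radial $f$ on every $\HH^n$ but fails for general $f$. Fu, Lu, and Zhang \cite{flz} recently proved that Shannon entropy is concave on closed manifolds with $Ric\ge-\lambda_1/n$, where $\lambda_1$ is the spectral gap. For noncompact manifolds they obtained a short-time result for the heat kernel. They also found a complete four-manifold of constant curvature $-1$ on which concavity fails. Thus the local geometry of hyperbolic space cannot settle our question. To our knowledge, even the monotonicity of Fisher information on $\HH^n$ for general initial data is new.

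\subsection{Contributions and the role of isoperimetry}

For a probability density $\varrho=e^f$, let
\[
I(\varrho)=\int|\nabla f|^2\varrho\,d\mu,\qquad J(\varrho)=\int\Gamma_2(f)\,\varrho\,d\mu .
\]
Along a heat flow, $h'=I$ and $h''=-2J$. On $\HH^n$ the curvature-dimension inequality gives $J\ge I^2/n-(n-1)I$. This is nonnegative only for $I\ge n(n-1)$, whereas the infimum of $I$ is $(n-1)^2$.

Our main step is to bound $J$ from below by a sum of squares plus a positive multiple of
\[
\int|\nabla\varrho|\,d\mu-(m-1)\kappa .
\]
This remainder is the deficit in Cheeger's inequality, and it is the only place where global geometry enters; see \eqref{sos1}. Theorem \ref{thm:pert} shows that the corresponding $L^2$ condition, maximality of $\lambda_0$, is not sufficient.

\subsection{Notation}

A smooth positive probability density $\varrho=e^f$ is \emph{admissible} if $\int|\nabla^jf|^k\varrho\,d\mu<\infty$ for all $j,k\ge1$. We write $\E$ for integration against $\varrho\,d\mu$, and we set
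\[
v=|\nabla f|,\qquad Y=Lf+\tfrac12v^2,\qquad D=\E Y^2,\qquad V=\E Y^2-(\E Y)^2 .
\]
Finally, $N=m-1$ and
\[
m_*=\begin{cases}
m,&\text{if } m\ge3,\text{ or if } M=\HH^2,\ m=2,\ \kappa=1,\\[2pt]
\dfrac{m+3}{m-1},&\text{otherwise.}
\end{cases}
\]

\subsection{Main results}

\subsubsection{An integrated Bochner inequality}

\begin{thm}\label{thm:main}
Assume bounded geometry and \eqref{H}. Every admissible density satisfies $I\ge(m-1)^2\kappa^2$ and
\begin{equation}\label{main}
J\ge\frac1{m_*}\bigl(I-(m-1)^2\kappa^2\bigr)^2 .
\end{equation}
\end{thm}

\subsubsection{Concavity of entropy and entropy power}

\begin{thm}\label{thm:renyi}
Assume bounded geometry and \eqref{H}, and let $u_t$ be a heat flow. For $\alpha\in[1,2]$, the function $h_\alpha(u_t)$ is concave on $(0,\infty)$. So is
\[
\exp\Bigl(\frac{\beta}{m_*}\Bigl(h_\alpha(u_t)-\frac{(m-1)^2\kappa^2}{\alpha}\,t\Bigr)\Bigr)
\qquad\text{for }0<\beta\le2(2-\alpha).
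\]
Moreover, $I(u_t)$ is nonincreasing, and $0\le I(u_t)-(m-1)^2\kappa^2\le m_*/(2t)$.
\end{thm}

\begin{thm}\label{thm:tsallis}
Under the assumptions of Theorem \ref{thm:renyi}, $S_\alpha(u_t)$ is concave on $(0,\infty)$ for every $\alpha\in[1,3]$.
\end{thm}

For $\kappa=0$ and $m\ge3$, these statements reduce to inequalities of \cite{wuyu}. For $\kappa>0$ and $2\le m<3$, we do not know whether $m_*$ can always be replaced by $m$.

\subsubsection{Sharp results on hyperbolic space}

\begin{thm}\label{thm:hyp}
Let $M=\HH^n$ with $n\ge2$ and $\phi=0$, and let $\alpha\ge1$.
\begin{enumerate}
\item[(i)] Along every heat flow of finite entropy, $\exp\bigl(\frac2n(h(u_t)-(n-1)^2t)\bigr)$ is concave.
\item[(ii)] If $\beta>0$ and $\exp\bigl(\frac\beta n(h(u_t)-ct)\bigr)$ is concave on $(0,\infty)$ for the heat kernel, then $c=(n-1)^2$ and $\beta\le2$.
\item[(iii)] $h_\alpha$ is concave along every heat flow if and only if $\alpha\le2$.
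\item[(iv)] $S_\alpha$ is concave along every heat flow if and only if $\alpha\le3$.
\end{enumerate}
\end{thm}

\subsubsection{Failure under a spectral hypothesis}

\begin{thm}\label{thm:pert}
Let $n\ge2$ and $0<\varepsilon\le\frac1{10(n-1)^2}$. There is a complete metric of bounded geometry on $\mathbb R^n$, with $\phi=0$, such that
\[
-1\le\sec\le-1+4\varepsilon,\qquad \lambda_0=\frac{(n-1)^2}4,\qquad \Ch\ge(1-\varepsilon)(n-1),
\]
and such that $\alpha=2$ is the only order $\alpha\ge1$ for which $h_\alpha$ is concave along every heat flow.
\end{thm}

\subsection{Organization of the proofs}

Section \ref{sec:diss} expresses the entropy derivatives through $I$, $J$, $D$, and $V$. Section \ref{sec:aux} derives the sum-of-squares estimates, and Section \ref{sec:main} deduces Theorem \ref{thm:main}. Theorems \ref{thm:renyi} and \ref{thm:tsallis} follow in Section \ref{sec:conc}. Section \ref{sec:sharp} contains the examples for Theorems \ref{thm:hyp} and \ref{thm:pert}. The required integrability is checked in the appendix.

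\section{Dissipation identities}\label{sec:diss}

We assume bounded geometry throughout. Let $W$ be a locally Lipschitz vector field such that $|W|$ and its $\mu$-divergence are integrable. Cutoff functions whose gradients tend uniformly to zero show that this divergence has integral zero. All integrations by parts below are of this kind.

For an admissible density we thus have $\E Lf=-I$ and $V=D-I^2/4$. Since $L\varrho=(Lf+v^2)\varrho$, the definition of $\Gamma_2$ gives
\begin{equation}\label{Jfree}
J=\int\bigl(\tfrac12v^2+Lf\bigr)L\varrho\,d\mu=\E\bigl[(Lf+\tfrac12v^2)(Lf+v^2)\bigr].
\end{equation}
The next formulas are those of \cite{sun,wuyu}, written in terms of the normalized power of $u_t$.

\begin{prop}\label{prop:diss}
Let $u_t$ be a heat flow and let $\alpha\ge1$. Put $Z=\int u_t^\alpha d\mu$ and $\varrho=u_t^\alpha/Z$. For $t>0$ the density $\varrho$ is admissible, and
\begin{align}
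\frac{d}{dt}h_\alpha(u_t)&=\frac I\alpha,\label{h1}\\
\frac{d^2}{dt^2}h_\alpha(u_t)&=-\frac2{\alpha^2}\bigl[(2-\alpha)J+2(\alpha-1)V\bigr],\label{h2}\\
\frac{d^2}{dt^2}S_\alpha(u_t)&=-\frac{2Z}{\alpha^2}\bigl[(2-\alpha)J+2(\alpha-1)D\bigr],\label{S2}
\end{align}
where $I,J,D,V$ are evaluated at $\varrho$.

Suppose in addition that $\nu$ has a bounded, smooth, positive density $u_0$, that $\int u_0|\log u_0|\,d\mu<\infty$, and that $\nabla^j\log u_0$ is bounded for each $j\ge1$. Then both entropies are $C^2$ on $[0,\infty)$, and the formulas also hold at $t=0$.
\end{prop}

\begin{IEEEproof}
Admissibility follows from Lemma \ref{lem:mom} in the appendix and the boundedness of $u_t$. Each time derivative of $u^\alpha$ or of $u^{\alpha-2}|\nabla u|^2$ is bounded by $u^\alpha$ times a polynomial in the quantities $|\nabla^j\log u|$. By the same lemma, its $L^1$ norm is locally bounded in $t$. Fubini's theorem therefore allows repeated differentiation under the integral sign. We obtain
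\begin{equation}\label{Su}
S_\alpha'=\alpha\int u^{\alpha-2}|\nabla u|^2d\mu,\qquad
S_\alpha''=-\alpha\int u^\alpha\,\frac{Lu}u\Bigl(2\frac{Lu}u+(\alpha-2)\frac{|\nabla u|^2}{u^2}\Bigr)d\mu .
\end{equation}
For the first formula at $\alpha=1$, note that $-\int u\log(u+\eta)\,d\mu$ has derivative $\int|\nabla u|^2\frac{u+2\eta}{(u+\eta)^2}d\mu$. Integrate this in time and let $\eta\downarrow0$, using $\frac{u+2\eta}{(u+\eta)^2}\le\frac1u$. The resulting identity also shows that finiteness of $h(u_t)$ does not depend on $t$.

Set $\delta=2/\alpha-1$. Because $\log u=f/\alpha+\mathrm{const}$,
\[
\frac{Lu}u=\frac{Y+\delta v^2/2}\alpha,\qquad 2\frac{Lu}u+(\alpha-2)\frac{|\nabla u|^2}{u^2}=\frac{2Y}\alpha .
\]
By \eqref{Jfree}, $\E[Y(Y+\delta v^2/2)]=(1-\delta)D+\delta J$. This proves \eqref{S2}. Formulas \eqref{h1} and \eqref{h2} follow from $h_\alpha'=S_\alpha'/Z$ and $h_\alpha''=S_\alpha''/Z+(\alpha-1)(h_\alpha')^2$.

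Under the additional assumptions, $|L^ju_0|\le Cu_0$ for $j=1,2$. Hence $|\partial_t^ju_t|=|P_tL^ju_0|\le Cu_t$, and $e^{-Ct}u_0\le u_t\le e^{Ct}u_0$. Write $S_\alpha=\int\Phi(u)\,d\mu$, where $\Phi(u)=(u^\alpha-u)/(1-\alpha)$, or $\Phi(u)=-u\log u$ if $\alpha=1$. By dominated convergence, $S_\alpha$ is $C^2$ up to $t=0$, with
\[
S_\alpha'=\int\Phi'(u)Lu\,d\mu,\qquad S_\alpha''=\int\bigl(\Phi''(u)(Lu)^2+\Phi'(u)L^2u\bigr)d\mu .
\]
Integration by parts gives \eqref{Su} at $t=0$, and the rest of the computation is unchanged.
\end{IEEEproof}

\section{Auxiliary estimates}\label{sec:aux}

In this section \eqref{H} holds with $\kappa=1$, and $\varrho=e^f$ is admissible. Applying Cheeger's inequality to cutoffs of $\varrho$ gives
\begin{equation}\label{cheeger}
\E v\ge N,\qquad\text{and hence}\qquad I\ge N^2 .
\end{equation}
We also use the curvature-dimension inequality \cite{bgl}
\begin{equation}\label{CD}
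\Gamma_2(F)\ge\tfrac1m(LF)^2-N|\nabla F|^2,\qquad F\in C^\infty(M).
\end{equation}

\subsection{Variables adapted to horospheres}

Let $a=\nabla^2f(\nabla f,\nabla f)/v^2$ where $v>0$, and let $a=0$ elsewhere. Define
\[
\xi=v-N,\qquad \sigma=Lf-a+Nv,\qquad\text{so that}\qquad Lf+v^2=a+\sigma+v\xi .
\]
The three quantities $a,\xi,\sigma$ vanish when $e^f$ is a Poisson kernel of $\HH^n$.

Separating the gradient direction in the Hessian is a familiar device from the sharp gradient estimate for harmonic functions \cite{liwang}. Adding divergences to produce squares is the method of \cite{jm,sun}. What we add is a divergence that contains an odd power of $v$, namely \eqref{R} below. It is this term that produces the Cheeger deficit $\E\xi$.

\begin{lem}\label{lem:ibp}
For every polynomial $F$,
\begin{equation}\label{null}
\E\bigl[F(v)(a+\sigma+v\xi)+vF'(v)a\bigr]=0 .
\end{equation}
Furthermore,
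\begin{align}
J&=\E\bigl[(a+\sigma)^2+\sigma\xi^2+N\sigma\xi\bigr],\label{A}\\
NJ&\ge\E\bigl[Na^2+\sigma^2-2N\sigma\xi-2N^2\sigma\bigr],\label{B}\\
0&=\E\bigl[\xi^4+3a\xi^2+\sigma\xi^2-N\sigma\xi+N^2\sigma+N^3\xi\bigr].\label{R}
\end{align}
\end{lem}

\begin{IEEEproof}
The function $v$ is locally Lipschitz, and $\langle\nabla v,\nabla f\rangle=va$ almost everywhere. Integrating the $\mu$-divergence of $\varrho F(v)\nabla f$ gives \eqref{null}.

By \eqref{Jfree}, $J$ is the mean of
\[
(a+\sigma+v\xi)(a+\sigma+v\xi-\tfrac12v^2)
=(a+\sigma)^2+\sigma v\xi+\bigl[(v\xi-\tfrac12v^2)(a+\sigma+v\xi)+v\xi a\bigr].
\]
The square bracket is the integrand of \eqref{null} for $F=v^2/2-Nv$, because $F'=\xi$. Since $v\xi=\xi^2+N\xi$, this proves \eqref{A}.

Where $v>0$, formula \eqref{bochner} and two applications of the Cauchy--Schwarz inequality give
\[
\Gamma_2(f)\ge a^2+\frac{(\Delta f-a)^2}{n-1}+\frac{\langle\nabla\phi,\nabla f\rangle^2}{m-n}-Nv^2
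\ge a^2+\frac{(Lf-a)^2}N-Nv^2 .
\]
Here a fraction with zero denominator is omitted. The bound also holds almost everywhere on $\{v=0\}$, since $\nabla^2f$ vanishes almost everywhere on that set. The last expression equals $a^2+\sigma^2/N-2\sigma v$, which proves \eqref{B}.

Finally, take $F=v^2-3Nv+3N^2=\xi^2-N\xi+N^2$ in \eqref{null}. Then $vF=\xi^3+N^3$ and $F+vF'=3\xi^2$. This gives \eqref{R}.
\end{IEEEproof}

\subsection{Two sum-of-squares inequalities}

\begin{prop}\label{prop:sos}
We have
\begin{align}
(N+4)J&\ge\E\Bigl[\tfrac12(3a+3\sigma+2\xi^2)^2+\tfrac12(a-\sigma)^2+(N-1)a^2\Bigr]+2N^3\,\E\xi,\label{sos1}\\
(N+3)J&\ge\E\Bigl[\bigl(\tfrac32a+2\sigma+\xi^2\bigr)^2+\bigl(N+\tfrac34\bigr)a^2\Bigr]+N^2\,\E[N\xi-\sigma].\label{sos2}
\end{align}
In particular, $J\ge0$.
\end{prop}

\begin{IEEEproof}
Add \eqref{A}, \eqref{B}, and \eqref{R} with weights $4,1,2$. The terms $\sigma\xi$ and $\sigma$ cancel, and the integrand becomes
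\[
4(a+\sigma)^2+Na^2+\sigma^2+6(a+\sigma)\xi^2+2\xi^4+2N^3\xi .
\]
Substituting $a^2+\sigma^2=\frac12(a+\sigma)^2+\frac12(a-\sigma)^2$ gives \eqref{sos1}.

With weights $3,1,1$, the term $\sigma\xi$ cancels again, and the integrand is
\[
(N+3)a^2+6a\sigma+4\sigma^2+(3a+4\sigma)\xi^2+\xi^4+N^3\xi-N^2\sigma .
\]
This is \eqref{sos2}. The last assertion follows from \eqref{sos1}, because $N\ge1$ and $\E\xi\ge0$ by \eqref{cheeger}.
\end{IEEEproof}

\subsection{An upper bound for orders above two}

The identity used in the next proof is due to Sun \cite{sun} and, on manifolds, to Wu and Yu \cite{wuyu}. We retain its square terms in order to absorb the negative curvature.

\begin{prop}\label{prop:upper}
We have $J\le4D$.
\end{prop}

\begin{IEEEproof}
Applying \eqref{CD} to $e^{f/3}$ gives
\[
\Gamma_2(f)+\tfrac23v^2a+\tfrac19v^4\ge\tfrac1m\bigl(Lf+\tfrac13v^2\bigr)^2-Nv^2 .
\]
Taking $F=v^2$ in \eqref{null} gives
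\begin{equation}\label{quartic}
\E\bigl[v^4+v^2Lf+2v^2a\bigr]=0 .
\end{equation}
By \eqref{Jfree} and \eqref{quartic},
\begin{align*}
\E\bigl[\Gamma_2(f)+\tfrac23v^2a+\tfrac19v^4\bigr]&=\E\bigl[(Lf)^2+\tfrac76v^2Lf+\tfrac5{18}v^4\bigr],\\
4D-J&=\E\bigl[3(Lf)^2+\tfrac52v^2Lf+\tfrac12v^4\bigr].
\end{align*}
The second line exceeds the first by $2\E(Lf+v^2/3)^2$. Since $\E[Lf+v^2/3]=-2I/3$, we conclude that
\begin{equation}\label{upper}
4D-J\ge\frac49\Bigl(2+\frac1m\Bigr)I^2-NI .
\end{equation}
The right side is nonnegative, because $I\ge N^2$ and $\frac49\bigl(2N+\frac N{N+1}\bigr)\ge\frac{10}9$.
\end{IEEEproof}

\section{Proof of the integrated Bochner inequality}\label{sec:main}

If $\kappa=0$, the curvature-dimension inequality gives $J\ge I^2/m$, and $m\le m_*$. If $\kappa>0$, we rescale the metric so that $\kappa=1$. Then $s:=I-N^2$ is nonnegative by \eqref{cheeger}, and we must show that $J\ge s^2/m_*$.

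\subsection{Proof for general manifolds}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}, apart from the constant on $\HH^2$]
By \eqref{CD},
\[
mJ\ge I^2-mNI=s^2+N\bigl((N-1)s-N^2\bigr).
\]
This proves the theorem if $(N-1)s\ge N^2$. We may therefore assume that
\begin{equation}\label{small}
(N-1)s\le N^2 .
\end{equation}
Put $q=N\E\xi\ge0$ and $\bar\sigma=\E\sigma$. The identity $v^2=(\xi+N)^2$ and \eqref{null} with $F=1$ give
\[
\E\xi^2=s-2q,\qquad \E a=-(s-q+\bar\sigma).
\]
In particular, $s-q\ge0$. We distinguish two cases.

Suppose first that $\bar\sigma\ge0$. The three expressions that are squared in \eqref{sos1} have means $-(s+q)$, $-(s-q+2\bar\sigma)$, and $-(s-q+\bar\sigma)$. By Jensen's inequality and \eqref{small},
\begin{align*}
(N+4)J&\ge\tfrac12(s+q)^2+\bigl(N-\tfrac12\bigr)(s-q)^2+2N^2q\\
&=Ns^2+Nq^2+2q\bigl(N^2-(N-1)s\bigr)\ \ge\ Ns^2 .
\end{align*}

Suppose next that $\bar\sigma\le0$, and put $\tau=q-\bar\sigma\ge0$. The two expressions that are squared in \eqref{sos2} have means $-(s+\tau)/2$ and $-(s-\tau)$. By Jensen's inequality and \eqref{small},
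\begin{align*}
(N+3)J&\ge\tfrac14(s+\tau)^2+\bigl(N+\tfrac34\bigr)(s-\tau)^2+(N-1)s\tau\\
&=(N+1)(s^2+\tau^2)-(N+2)s\tau\ \ge\ \frac{N(3N+4)}{4(N+1)}\,s^2 .
\end{align*}
The last step minimizes over $\tau$.

In both cases,
\[
J\ge\min\Bigl\{\frac N{N+4},\ \frac{N(3N+4)}{4(N+1)(N+3)}\Bigr\}\,s^2 .
\]
Each of the two constants is at least $1/(N+1)=1/m$ exactly when $N^2\ge4$. This settles the case $m\ge3$. For $1\le N\le2$ the first constant is the smaller one, because $(3N+4)(N+4)-4(N+1)(N+3)=4-N^2$. It equals $(m-1)/(m+3)$.
\end{IEEEproof}

\subsection{Proof for the hyperbolic plane}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main} on $\HH^2$]
We show that $J\ge(I-1)^2/2$. Write $T=\Delta f-a$. From \eqref{Jfree}, \eqref{quartic}, and \eqref{bochner},
\begin{equation}\label{three}
J=\E\bigl[(\Delta f)^2+v^2T\bigr],\qquad J=\E|\nabla^2f|^2-I,\qquad 0=\E\bigl[v^4+3v^2a+v^2T\bigr].
\end{equation}
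For $0<\theta\le3/4$, set
\[
c=\frac{\theta^2}{3-\theta},\qquad \lambda=\frac{3\theta}{2(3-\theta)},\qquad
B=\nabla^2f+\lambda\,(v^2g-df\otimes df).
\]
These constants satisfy
\[
2\theta\lambda=3c,\qquad 2\lambda=\theta+c,\qquad c-\lambda^2=\frac{\theta^2(3-4\theta)}{4(3-\theta)^2}\ge0 .
\]
Also, $\tr B=\Delta f+\lambda v^2$ and $|B|^2=|\nabla^2f|^2+2\lambda v^2T+\lambda^2v^4$. Adding the identities \eqref{three} with weights $\theta$, $1-\theta$, and $c$ therefore gives
\begin{equation}\label{plane}
J=\E\bigl[\theta(\tr B)^2+(1-\theta)|B|^2+(c-\lambda^2)v^4\bigr]-(1-\theta)I .
\end{equation}

Suppose that $I\ge4/3$, and choose $\theta=1/I$. We use $|B|^2\ge(\tr B)^2/2$, $\E\tr B=-(1-\lambda)I$, and $\E v^4\ge I^2$, together with
\[
\frac{1+\theta}2(1-\lambda)^2+c-\lambda^2
=\frac{1-\theta^2}2+\frac{\theta^2(1-\theta)(3-4\theta)}{8(3-\theta)^2}\ge\frac{1-\theta^2}2 .
\]
Then \eqref{plane} yields $J\ge\frac12(1-\theta^2)I^2-(1-\theta)I=\frac12(I-1)^2$.

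Suppose that $I\le4/3$, and choose $\theta=3/4$. Then $\lambda=1/2$, $c=\lambda^2$, and $\E\tr B=-I/2$. In the upper half-plane model, the unit vector field $X=x_2\partial_{x_2}$ satisfies $\nabla_XX=0$ and $\dv X=-1$. Integrating the divergences of $\varrho X$ and $\varrho(Xf)X$ gives
\[
\E[Xf]=1,\qquad \E\bigl[\nabla^2f(X,X)\bigr]=1-\E(Xf)^2\ge1-I .
\]
Since $B(X,X)\ge\nabla^2f(X,X)$, it follows that
\[
\E\bigl[2B(X,X)-\tr B\bigr]\ge2-\tfrac32I\ge0 .
\]
In dimension two, $|B|^2\ge\frac12(\tr B)^2+\frac12(2B(X,X)-\tr B)^2$. Hence \eqref{plane} and Jensen's inequality give
\[
4J\ge\tfrac78I^2+\tfrac12\bigl(2-\tfrac32I\bigr)^2-I=2(I-1)^2,
\]
as required.
\end{IEEEproof}

\section{Proofs of the concavity theorems}\label{sec:conc}

\begin{IEEEproof}[Proof of Theorem \ref{thm:renyi}]
Let $H(t)=h_\alpha(u_t)-N^2\kappa^2t/\alpha$. By \eqref{h1}, $H'=(I-N^2\kappa^2)/\alpha\ge0$. Since $V\ge0$ and $1\le\alpha\le2$, formulas \eqref{h2} and \eqref{main} give
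\[
H''\le-\frac{2(2-\alpha)}{\alpha^2}J\le-\frac{2(2-\alpha)}{m_*}(H')^2 .
\]
Thus $H$ is concave, and so is $e^{\beta H/m_*}$ for $0<\beta\le2(2-\alpha)$.

At $\alpha=1$, the nonnegative function $s(t)=I(u_t)-N^2\kappa^2$ satisfies $s'=-2J\le-2s^2/m_*$. It is therefore nonincreasing, and $(1/s)'\ge2/m_*$ as long as $s>0$. This gives $s\le m_*/(2t)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tsallis}]
We have $0\le J\le4D$. For $\kappa>0$, the upper bound is Proposition \ref{prop:upper} after rescaling. For $\kappa=0$, the same proof gives \eqref{upper} without its negative term.

If $1\le\alpha\le2$, both terms in the bracket of \eqref{S2} are nonnegative. If $2\le\alpha\le3$, the bracket is at least $4(2-\alpha)D+2(\alpha-1)D=2(3-\alpha)D\ge0$.
\end{IEEEproof}

\section{Proofs of the sharpness theorems}\label{sec:sharp}

In this section $\phi=0$ and $N=n-1\ge1$.

\subsection{A family of pinched metrics}

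For $0\le\varepsilon\le1/(10N^2)$, equip $\mathbb R^n$ with the smooth complete metric
\[
g_\varepsilon=dr^2+\psi(r)^2g_{\mathbb S^{n-1}},\qquad
\psi(r)=\sinh r\,\exp\Bigl(\frac{\varepsilon}{\sqrt{1+r^2}}-\varepsilon\Bigr).
\]
The metric $g_0$ is hyperbolic. Write
\[
y=\psi'/\psi=\coth r-\varepsilon b,\qquad b=r(1+r^2)^{-3/2},\qquad b'=(1-2r^2)(1+r^2)^{-5/2}.
\]

\begin{lem}\label{lem:metric}
The metric $g_\varepsilon$ has bounded geometry. It satisfies $-1\le\sec\le-1+4\varepsilon$, $\Ch\ge(1-\varepsilon)N$, and $\lambda_0\ge N^2/4$.
\end{lem}

\begin{IEEEproof}
We have $\psi''/\psi=1-\varepsilon(b'+2b\coth r-\varepsilon b^2)$. The elementary bounds $0\le b\le1$, $-b\le b'\le1$, and $b\le b\coth r\le\sqrt2$ show that $1-4\varepsilon\le\psi''/\psi\le1$. In particular, $\psi'>0$. Integrating $2\psi'\psi''$ then gives $1-4\varepsilon\le(\psi'^2-1)/\psi^2\le1$. Every sectional curvature lies between $-\psi''/\psi$ and $(1-\psi'^2)/\psi^2$, so the pinching follows. On $r\ge1$ these two functions and $y$ are bounded together with all their derivatives, and $\nabla^2r=y(g_\varepsilon-dr^2)$. Hence the geometry is bounded.

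Next, $\Delta r=Ny\ge N\bigl(1-\frac\varepsilon{1+r^2}\bigr)$. Integrating this against $|F|$ gives the bound on $\Ch$.

For $\lambda_0$, use $\int|\nabla F|^2\ge\int(\dv W-|W|^2)F^2$ with $W=\bigl(\frac N2-\frac1{2(r+2)}\bigr)\partial_r$. The origin contributes no boundary term, since $n\ge2$. We find
\[
\dv W-|W|^2\ge\frac{N^2}4+\frac1{4(r+2)^2}-\frac{\varepsilon N^2}{2(1+r^2)}\ge\frac{N^2}4,
\]
because $(r+2)^2\le5(1+r^2)$.
\end{IEEEproof}

\subsection{Densities concentrated on distant annuli}

Fix $\alpha\ge1$ and $\varepsilon$. Fix also a smooth function $\chi\ge0$ with $\chi(z)=0$ for $z\le0$ and $\chi(z)=z$ for $z\ge1$. For large $R$, put $\ell=R^{4/5}$ and
\[
f_R(r)=-N\log\psi(r)-\log\cosh\frac{r-R}\ell-\alpha N\chi(r-3R)+c_R .
\]
Using a fixed cutoff on $[1/2,1]$, modify $f_R$ so that it equals $f_R(1)$ for $r\le1/2$. Choose $c_R$ so that $\varrho_R=e^{f_R}$ is a probability density.

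For each $j\ge1$, the tensor $\nabla^jf_R$ is bounded uniformly in $R$. The probability density $u_0$ proportional to $\varrho_R^{1/\alpha}$ is $O(e^{-(N+N/\alpha)r})$ at infinity. It therefore satisfies the additional assumptions of Proposition \ref{prop:diss}, and the density $\varrho$ of that proposition equals $\varrho_R$ at $t=0$.

\begin{lem}\label{lem:test}
As $R\to\infty$, we have $I(\varrho_R)\to N^2$ and $V(\varrho_R)=O(R^{-16/5})$. If $\varepsilon>0$, there is $c>0$ such that $J(\varrho_R)\le-cR^{-3}$ for all large $R$.
\end{lem}

\begin{IEEEproof}
Under $\varrho_R$, the density of $r$ is a constant multiple of $1/\cosh((r-R)/\ell)$ on $[1,3R]$. Elsewhere it is bounded by the same expression, up to a factor independent of $R$. The mass outside the annulus $R/2\le r\le2R$ is therefore $O(e^{-R^{1/5}/2})$. All the integrands are bounded uniformly in $R$, so it suffices to estimate them on this annulus.

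There $y=1+O(R^{-2})$ and $y'=-\sinh^{-2}r-\varepsilon b'=O(R^{-3})$. If $\varepsilon>0$, then also $y'\ge c'R^{-3}$ for some $c'>0$. For $f=f_R$ we have $f'+Ny=O(\ell^{-1})$ and $f''=O(\ell^{-2})$. Hence $v^2\to N^2$ uniformly on the annulus, and
\begin{align*}
Y&=f''+\tfrac12(f'+Ny)^2-\tfrac12N^2y^2=-\tfrac12N^2+O(\ell^{-2}),\\
\Gamma_2(f)&=f''^2-Ny'f'^2=O(\ell^{-4})-(N^3+o(1))\,y' .
\end{align*}
The assertions follow, since $\ell^{-4}=R^{-16/5}=o(R^{-3})$.
\end{IEEEproof}

\begin{lem}\label{lem:above}
For each metric $g_\varepsilon$, including $g_0$, and each $\alpha>2$, there is a heat flow along which $h_\alpha$ is not concave.
\end{lem}

\begin{IEEEproof}
On a complete simply connected manifold of nonpositive curvature, $p_t\le(4\pi t)^{-n/2}$ \cite{chavel}. Thus $P_1$ is bounded from $L^2$ to $L^\infty$, and hence from $L^2$ to $L^\alpha$. For the flow starting at $u_0$, Lemma \ref{lem:metric} gives
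\[
\|u_t\|_\alpha\le C\|u_{t-1}\|_2\le C'e^{-N^2t/4}\qquad(t\ge1).
\]
It follows that $h_\alpha(u_t)\ge\frac{\alpha N^2}{4(\alpha-1)}t-C''$.

On the other hand, concavity and \eqref{h1} would give $h_\alpha(u_t)\le h_\alpha(u_0)+tI(\varrho_R)/\alpha$. Letting $t\to\infty$, we would obtain
\[
I(\varrho_R)\ge\frac{\alpha^2}{4(\alpha-1)}N^2 .
\]
Since $\alpha^2>4(\alpha-1)$, this contradicts Lemma \ref{lem:test} for large $R$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:pert}]
Take the metric $g_\varepsilon$. Lemma \ref{lem:metric} gives all the geometric assertions except $\lambda_0\le N^2/4$. That bound holds because the Rayleigh quotient of $\sqrt{\varrho_R}$ is $I(\varrho_R)/4$, which tends to $N^2/4$.

For $1\le\alpha<2$, Lemma \ref{lem:test} shows that $(2-\alpha)J+2(\alpha-1)V<0$ at $\varrho_R$ when $R$ is large. By Proposition \ref{prop:diss}, $h_\alpha(u_t)$ is then strictly convex for small $t$. Lemma \ref{lem:above} covers $\alpha>2$. At $\alpha=2$, formula \eqref{h2} reads $h_2''=-V\le0$.
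\end{IEEEproof}

\subsection{Proof for hyperbolic space}

\begin{IEEEproof}[Proof of Theorem \ref{thm:hyp}]
On $\HH^n$ we have $m_*=n$. Part (i) and the positive statements in (iii) and (iv) follow from Theorems \ref{thm:renyi} and \ref{thm:tsallis}. Lemma \ref{lem:above} completes (iii).

For (ii), let $u_t=p_t(\cdot,o)$ and $r=d(\cdot,o)$. Gibbs' inequality and \eqref{distmom} give
\[
h(u_t)\le\log\int e^{-r^2/t}d\mu+\frac1t\int r^2u_t\,d\mu\le\frac n2\log t+C\qquad(0<t\le1).
\]
A positive concave function $G$ on $(0,\infty)$ satisfies $G(1)\min\{t,1\}\le G(t)\le G(1)\max\{t,1\}$. Apply this to the function in (ii). Letting $t\to0$ gives $\beta\le2$. Letting $t\to\infty$ gives $c=\lim h(u_t)/t$, and this limit is $N^2$ by Theorem \ref{thm:renyi}.

It remains to treat $\alpha>3$ in (iv). The obstruction is local; its Euclidean counterpart is due to Sun \cite{sun}. Put $\gamma=3/\alpha<1$ and $z=\cosh r-2$. For $0<\eta<1/2$, let
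\[
u_0=c_\eta\,G(z)(\cosh r)^{-n-1},\qquad G(z)=(\eta^2+z^2)^{\gamma/2}.
\]
The normalizing constant $c_\eta$ stays between two positive constants. Each $u_0$ satisfies the additional assumptions of Proposition \ref{prop:diss}.

Consider the second integral in \eqref{Su} at $t=0$. The region $|z|\ge1/2$ contributes $O(1)$, uniformly in $\eta$. On $|z|\le1/2$, the integrand is $O(1)$ plus the product of $c_\eta^\alpha(\cosh r)^{-\alpha(n+1)}\sinh^4r$ and
\[
G^\alpha\,\frac{G''}G\Bigl(2\frac{G''}G+(\alpha-2)\frac{G'^2}{G^2}\Bigr).
\]
For $|z|\le\eta$, this expression is $O(1/\eta)$. For $|z|\ge\eta$, it equals
\[
-\frac{\gamma^2(1-\gamma)}{|z|}+O\Bigl(\frac{\eta^2}{|z|^3}\Bigr).
\]
The integral therefore tends to $-\infty$ as $\eta\to0$. Hence $S_\alpha''(0)>0$ for small $\eta$, and $S_\alpha(u_t)$ is not concave.
\end{IEEEproof}

\appendix[Integrability along the heat flow]

Bounded geometry implies that $Ric_{n+1,n}(L)$ is bounded below. Under these conditions, the estimates of Li \cite[Theorems 1.4 and 1.5]{li} state that, for each $j\ge1$ and $T>0$,
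\begin{equation}\label{li}
|\nabla_x^j\log p_t(x,y)|\le C_{j,T}\Bigl(\frac{d(x,y)}t+\frac1{\sqrt t}\Bigr)^j
\qquad(x,y\in M,\ 0<t\le T).
\end{equation}
They are applied to the heat kernel in the appendix of \cite{wuyu}. Jensen's inequality extends the resulting integrability to arbitrary initial measures.

\begin{lem}\label{lem:mom}
Assume bounded geometry. For every heat flow and all $j,k\ge1$, the integral $\int|\nabla^j\log u_t|^ku_t\,d\mu$ is bounded on compact subintervals of $(0,\infty)$.
\end{lem}

\begin{IEEEproof}
Let $r=d(\cdot,y)$ and $i\ge2$. Laplacian comparison gives $L(1+r^i)\le C_i(1+r^i)$ in the weak sense, with $C_i$ independent of $y$. The nonnegative supersolution $e^{C_it}(1+r^i)$ dominates the minimal solution $P_t(1+r^i)$. Evaluating at $y$ and using $P_t1=1$, we get
\begin{equation}\label{distmom}
\int d(x,y)^i\,p_t(x,y)\,d\mu(x)\le e^{C_it}-1 .
\end{equation}
By \eqref{li} and the chain rule, $|\nabla_x^jp_t|/p_t\le C(1+r)^j$ on compact time intervals. Jensen's inequality for the probability measure $p_t(x,y)\,d\nu(y)/u_t(x)$ gives
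\[
\int\Bigl(\frac{|\nabla^ju_t|}{u_t}\Bigr)^ku_t\,d\mu
\le\iint\Bigl(\frac{|\nabla_x^jp_t|}{p_t}\Bigr)^kp_t\,d\mu(x)\,d\nu(y).
\]
The right side is locally bounded in $t$ by \eqref{distmom}. Finally, $\nabla^j\log u_t$ is a polynomial in the tensors $\nabla^iu_t/u_t$ with $i\le j$. H\"older's inequality completes the proof.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{chavel} I.~Chavel. \emph{Eigenvalues in Riemannian Geometry}. Academic Press, 1984.

\bibitem{costa} M.~Costa. A new entropy power inequality. \emph{IEEE Trans. Inform. Theory}, 31(6):751--760, 1985.

\bibitem{flz} X.~Fu, J.~Lu, and Q.~S. Zhang. Concavity and other properties of the entropy on manifolds. arXiv:2608.27327, 2026.

\bibitem{hmr} O.~Hijazi, S.~Montiel, and S.~Raulot. The Cheeger constant of an asymptotically locally hyperbolic manifold and the Yamabe type of its conformal infinity. \emph{Comm. Math. Phys.}, 374:873--890, 2020.

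\bibitem{jm} A.~J\"ungel and D.~Matthes. An algorithmic construction of entropies in higher-order nonlinear PDEs. \emph{Nonlinearity}, 19:633--659, 2006.

\bibitem{liwang} P.~Li and J.~Wang. Complete manifolds with positive spectrum, II. \emph{J. Differential Geom.}, 62:143--162, 2002.

\bibitem{lili} S.~Li and X.-D. Li. On the Shannon entropy power on Riemannian manifolds and Ricci flow. \emph{Tohoku Math. J.}, 76(4):577--608, 2024.

\bibitem{li} X.-D. Li. Hamilton's Harnack inequality and the $W$-entropy formula on complete Riemannian manifolds. \emph{Stochastic Process. Appl.}, 126(4):1264--1283, 2016.

\bibitem{ni} L.~Ni. The entropy formula for linear heat equation. \emph{J. Geom. Anal.}, 14:87--100, 2004.

\bibitem{qian} B.~Qian. Asymptotic estimates on the time derivative of $\Phi$-entropy on Riemannian manifolds. arXiv:1104.3204, 2011.

\bibitem{sun} L.~Sun. Concavity of Tsallis entropy and Tsallis entropy power along heat flow. arXiv:2601.12944, 2026.

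\bibitem{villani} C.~Villani. A short proof of the ``concavity of entropy power''. \emph{IEEE Trans. Inform. Theory}, 46(4):1695--1696, 2000.

\bibitem{wuyu} H.~Wu and L.~Yu. On the concavity of R\'enyi entropy and R\'enyi entropy power along heat flows on manifolds. arXiv:2611.13040, 2026.

\end{thebibliography}
\end{document}
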